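# PC-PG Revisited: A Short Proof of the Agnostic Guarantee for Policy Cover Directed Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

The Policy Cover-Policy Gradient (PC-PG) algorithm of Agarwal, Henaff, Kakade and Sun explores from a single starting state and competes with any comparator policy, up to an error averaged over that comparator's own states. Its analysis passes through a sequence of auxiliary absorbing MDPs and uses separate machinery for regression and for covariance estimation. This work gives a short proof of the same guarantee, for the same algorithm, with possibly infinite dimensional features. One Bellman inequality replaces the auxiliary MDPs, two first-order optimality conditions control the critic, and one vector concentration inequality handles all sampling errors. The proof also lowers the dependence of the sample bound on the accuracy from $\epsilon^{-11}$ to $\epsilon^{-8}$. The guarantees for linear MDPs and for state aggregation follow in a few lines each.

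## 1 Introduction

Policy gradient methods improve a policy using the states that it already visits. Their global guarantees therefore usually require an initial distribution with good coverage (Kakade and Langford, 2002; Agarwal et al., 2021). Agarwal et al. (2020) removed this requirement with PC-PG. The algorithm runs natural policy gradient (NPG; Kakade, 2001) from a mixture of earlier policies and rewards visits to directions that the mixture does not cover. Their main theorem needs no model of the dynamics. It assumes only that the best linear critics predict well, on average, at the states visited by the comparator.

This weak assumption is the source of the difficulty. Every approximation error must be charged to the comparator's distribution, although NPG makes progress only on the well covered, or *known*, states. The original proof reconciles these facts by constructing a new MDP and a new comparator in each episode. We show that neither construction is needed, and we also shorten the statistical part of the argument.

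| Step | Agarwal et al. (2020) | This paper |
|---|---|---|
| Comparison with $\pi^\star$ | Auxiliary MDP with an extra action, modified comparator, performance difference lemma, induction on occupancy measures, transfer back to the true MDP | One Bellman inequality (Lemma A.1) |
| Critic error | Online gradient descent regret, online-to-batch conversion, passage from excess risk to parameter error | Two optimality conditions (Lemma C.3) |
| Concentration | Azuma's inequality, matrix Bernstein with intrinsic dimension, perturbation of inverses | One vector inequality (Lemma C.2) |
| State aggregation | A second bias-variance lemma | Special case of Theorem C.1 |

*Table 1: The steps in which the two proofs differ. Both also use the regret bound for exponential weights and a determinant potential.*

### 1.1 Our Contributions

**A direct comparison argument.** Let $D(s)$ be the comparator's true value minus the average bonus-augmented value of the NPG iterates. At an unknown state $D\le0$, because a single bonus is worth as much as any true value. At a known state $D$ satisfies a Bellman equation for the comparator. The positive part of $D$ therefore satisfies a Bellman inequality at every state of the original MDP, and iterating that inequality gives the bound.

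**The full guarantee, with fewer samples.** We keep the arbitrary comparator, the infinite dimensional features, and the logarithmic dependence on the number of actions $A$ and on the failure probability.

**Theorem 1.1 (Informal).** *Suppose the transfer error is at most $\epsilon_{bias}$. With high probability, PC-PG finds a policy whose value is at least the comparator's minus $\epsilon+\sqrt{2A\epsilon_{bias}}/(1-\gamma)$. It uses $\widetilde O\big(W^6\mathcal I_N^3/((1-\gamma)^{14}\epsilon^8)\big)$ samples, where $W$ bounds the norm of the critic and $\mathcal I_N$ is the maximum information gain.*

Beyond elementary facts, the proof quotes only Hoeffding's lemma and a martingale inequality of Pinelis (1994). It quotes no result about reinforcement learning or regression.

### 1.2 Related Work

We first discuss the successors of PC-PG, and then the origins of the ideas that we use.

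Feng et al. (2021) extend PC-PG to nonlinear critics. They obtain an $\epsilon^{-8}$ rate in terms of eluder dimension and covering numbers, using Bernstein's inequality, and they retain the auxiliary MDP argument. Zanette et al. (2021) and Li et al. (2023) reach $\epsilon^{-3}$, for finite dimensional features and for bounded eluder dimension respectively. They do so by adding new bonuses, infrequent updates and importance sampling to the algorithm. Liu et al. (2023) give a simple optimistic NPG method with a simple analysis, but treat well specified models and do not prove a transfer error guarantee. See also Lin et al. (2026) for actor-critic methods in linear MDPs. We know of no earlier simplification of the proof for PC-PG itself.

The algorithm, the statements in Section 4 and the overall plan of optimism followed by a potential argument are due to Agarwal et al. (2020). Transfer error was introduced by Agarwal et al. (2021). Known states and maximal bonuses go back to Kearns and Singh (2002) and Brafman and Tennenholtz (2002). Lemma A.1 is a form of their explore-or-exploit principle, built on the one-step identity behind the performance difference lemma (Kakade and Langford, 2002).

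Running an experts algorithm at each state comes from Even-Dar et al. (2009), and Lemma A.2 is the textbook bound (Cesa-Bianchi and Lugosi, 2006). The determinant potential is standard in bandit problems (Dani et al., 2008; Srinivas et al., 2010). Measuring regression noise in the inverse covariance norm is standard for kernel ridge regression (Caponnetto and De Vito, 2007).

## 2 Setting

We consider an MDP $(\mathcal S,\mathcal A,P,r,\gamma,s_0)$ with a finite number $A\ge2$ of actions, rewards in $[0,1]$, and horizon $H=1/(1-\gamma)$. A policy is a map $\pi:\mathcal S\to\Delta(\mathcal A)$. All functions are assumed measurable.

For a bounded reward function $f$, let $V^\pi(s;f)$ and $Q^\pi(s,a;f)$ be the discounted value functions, and abbreviate $V^\pi=V^\pi(s_0;r)$. The occupancy measure of $\pi$ from $s_0$ is $d^\pi=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr^\pi((s_k,a_k)\in\cdot)$. Thus $V^\pi(s_0;f)=H\,\mathbb E_{d^\pi}f$. We also write $d^\pi$ for its state marginal.

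A *rollout* lasts $L$ steps, where $L$ is drawn independently with $\Pr(L=k)=(1-\gamma)\gamma^{k-1}$ for $k\ge1$. The last pair of a rollout of $\pi$ from $s_0$ has law $d^\pi$. The *return* of a rollout is its undiscounted total reward. It is an unbiased estimate of the value of the starting state or pair.

The features $\phi(s,a)$ lie in a separable Hilbert space $\mathcal H$, with $\|\phi\|\le1$ as in the original analysis. Let $\Sigma^\pi=\mathbb E_{d^\pi}\phi\phi^\top$. The maximum information gain is

$$
\mathcal I_N(1)=\sup_{\pi^0,\dots,\pi^{N-1}}\log\det\Big(I+\sum_{i<N}\Sigma^{\pi^i}\Big),
\qquad\text{and we set}\quad J_N=\max\{1,\mathcal I_N(1)\}.
$$

**Notation.** We write $\langle\pi,f\rangle(s)=\sum_a\pi(a|s)f(s,a)$, and extend this linearly in $\pi$. We also write $(Pv)(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}v(s')$, $P^\pi v=\langle\pi,Pv\rangle$ and $\|x\|_\Lambda^2=x^\top\Lambda x$.

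For a positive trace class operator $X$ with eigenvalues $x_j$, the determinant is $\det(I+X)=\prod_j(1+x_j)$. It is multiplicative, as in finite dimension. The eigenvalue formula gives

$$
\det(I+X)\ge1+\operatorname{tr}X,\qquad
\operatorname{tr}\big((I+X)^{-1}X\big)\le\log\det(I+X)\le\operatorname{tr}X. \tag{1}
$$

## 3 The Policy Cover-Policy Gradient (PC-PG) Algorithm

We restate the algorithm of Agarwal et al. (2020). Superscripts index the policies in the cover, and subscripts index the NPG iterates within an episode. The critic radius $W$ is given, and the parameters are $\beta,\lambda,K,M,\eta,N,T$.

**Algorithm 1 (PC-PG).** Let $\pi^0$ be the uniform policy. For $n=0,\dots,N-1$:

1. **Cover.** Let $\widehat\Sigma^n$ be the average of $\phi\phi^\top$ over $K$ independent draws from $d^{\pi^n}$. Set
$$\widehat\Lambda_n=\lambda I+\sum_{i\le n}\widehat\Sigma^i,\qquad \rho^n=\frac1{n+1}\sum_{i\le n}d^{\pi^i}.$$
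2. **Bonus.** Set $b^n(s,a)=H\cdot\mathbf 1\{\|\phi(s,a)\|^2_{\widehat\Lambda_n^{-1}}\ge\beta\}$. The known states are $\mathcal K^n=\{s:b^n(s,a)=0\text{ for all }a\}$.
3. **Initialization.** Let $\pi_0(\cdot|s)$ be uniform on $\mathcal A$ if $s\in\mathcal K^n$, and uniform on $\{a:b^n(s,a)>0\}$ otherwise.
4. **NPG.** For $t=0,\dots,T-1$:
   - Draw $M$ independent pairs $(s_i,a_i)\sim\rho^n$. Roll out $\pi_t$ from each pair, and let $y_i$ be the return for $r+b^n$, minus $b^n(s_i,a_i)$.
   - Fit $\theta_t\in\arg\min_{\|\theta\|\le W}\sum_i(\theta\cdot\phi(s_i,a_i)-y_i)^2$.
   - Set $\pi_{t+1}(a|s)\propto\pi_t(a|s)e^{\eta\,\theta_t\cdot\phi(s,a)}$ for $s\in\mathcal K^n$. Leave the policy unchanged at other states.
5. **Selection.** Let $\pi^{n+1}$ maximize $V^\pi(s_0;r+b^n)$ over $\pi_0,\dots,\pi_{T-1}$.

Return a policy $\widehat\pi$ that maximizes $V^\pi$ over $\pi^1,\dots,\pi^N$.

**Policy selection.** The original analysis takes both maxima with exact values. We estimate each value by the average of $M$ fresh returns, and we count these samples. The proof also applies when exact values are used.

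## 4 Theory and Examples

We state two special cases first, and then the general theorem. Throughout this section, $\epsilon,\delta\in(0,1)$, and $\pi^\star$ is any fixed comparator policy. The proofs are in Appendices A–E.

### 4.1 Well specified case: Linear MDPs

In a linear MDP, $r=\theta_r\cdot\phi$ with $\|\theta_r\|\le\omega$. Moreover, every $v$ with $\|v\|_\infty\le1$ satisfies $Pv=\mu_v\cdot\phi$ for some $\mu_v$ with $\|\mu_v\|\le\xi$.

**Theorem 4.1 (Linear MDPs).** *With suitable parameters, PC-PG uses $\mathrm{poly}(H,\log A,1/\epsilon,\mathcal I_N(1),\omega,\xi,\log(1/\delta))$ samples, and $V^{\widehat\pi}\ge V^{\pi^\star}-\epsilon$ with probability greater than $1-\delta$.*

### 4.2 State Aggregation under Model Misspecification

Let $z$ map $\mathcal S\times\mathcal A$ onto a finite set $\mathcal Z$ of classes, and let $\phi(s,a)$ be the indicator vector of $z(s,a)$. Suppose that any two pairs in a class $z$ have rewards within $\epsilon_{misspec}(z)$ of each other, and transition laws within $\epsilon_{misspec}(z)$ in $\ell_1$.

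**Theorem 4.2 (State aggregation).** *With suitable parameters, PC-PG uses $\mathrm{poly}(|\mathcal Z|,H,\log A,1/\epsilon,\log(1/\delta))$ samples, and with probability greater than $1-\delta$,*

$$
V^{\widehat\pi}\ge V^{\pi^\star}-\epsilon-2H^3\,\mathbb E_{s\sim d^{\pi^\star}}\max_a\epsilon_{misspec}(z(s,a)).
$$

### 4.3 Agnostic Guarantees with Bounded Transfer Error

Now let the MDP be arbitrary. Within episode $n$, write $V_t=V^{\pi_t}(\cdot\,;r+b^n)$ and $Q_t=Q^{\pi_t}(\cdot,\cdot\,;r+b^n)$. A best critic under the cover, and its error, are

$$
\theta_t^\star\in\arg\min_{\|\theta\|\le W}\mathbb E_{\rho^n}(Q_t-b^n-\theta\cdot\phi)^2,
\qquad e_t=Q_t-b^n-\theta_t^\star\cdot\phi .
$$

**Assumption 4.3 (Bounded transfer error).** In every episode and iteration of the run, some choice of $\theta_t^\star$ satisfies

$$
\mathbb E_{s\sim d^{\pi^\star},\,a\sim\mathrm{Unif}(\mathcal A)}\,e_t(s,a)^2\le\epsilon_{bias}.
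$$

The following is the main theorem of Agarwal et al. (2020).

**Theorem 4.4 (Agnostic guarantee of PC-PG).** *Under Assumption 4.3, there are parameters $\beta,\lambda,K,M,\eta,N,T$ for which PC-PG uses $\mathrm{poly}(H,\log A,1/\epsilon,\mathcal I_N(1),W,\log(1/\delta))$ samples and, with probability greater than $1-\delta$,*

$$
V^{\widehat\pi}\ge V^{\pi^\star}-\epsilon-\frac{\sqrt{2A\epsilon_{bias}}}{1-\gamma}.
$$

**Remark 4.5 (Comparison with the original bound).** Our parameter values, given in Theorem C.1, differ from the original ones. For $W,\mathcal I_N(1)\ge1$, they give $\widetilde O(W^6H^{14}\mathcal I_N(1)^3/\epsilon^8)$ samples, against $\widetilde O(W^8H^{15}\mathcal I_N(1)^3/\epsilon^{11})$ in the original appendix. That appendix derives the bias term $2H\sqrt{A\epsilon_{bias}}$. We obtain the smaller constant stated in the original theorem and repeated above.

## 5 Discussion

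The comparison argument uses no property of the features or of the policy update. It needs only that the bonus vanishes at known states, and that every iterate collects a bonus of at least $H$ at the other states. It may therefore be useful for other policy cover methods. We have not tried to optimize the rate, and we do not know whether unmodified PC-PG can match the $\epsilon^{-3}$ rate of its successors.

## A NPG Analysis

Fix an episode $n$. Both lemmas of this section are deterministic, and sums over $t$ run from $0$ to $T-1$.

**Lemma A.1 (Comparison).** *Suppose $g:\mathcal S\to[0,\infty)$ satisfies $\frac1T\sum_t\langle\pi^\star-\pi_t,Q_t\rangle\le g$ on $\mathcal K^n$. Then*

$$
V^{\pi^\star}-\frac1T\sum_tV_t(s_0)\le H\,\mathbb E_{s\sim d^{\pi^\star}}g(s).
$$

*Proof.* Let $V^\star=V^{\pi^\star}(\cdot\,;r)$, $D=V^\star-\frac1T\sum_tV_t$ and $D_+=\max\{D,0\}$.

Outside $\mathcal K^n$, each $\pi_t$ immediately collects the bonus $H$. Hence $V_t\ge H\ge V^\star$ there, and $D\le0$.

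On $\mathcal K^n$ the bonus vanishes, so $Q_t=r+\gamma PV_t$. Since $V^\star=\langle\pi^\star,r+\gamma PV^\star\rangle$ and $V_t=\langle\pi_t,Q_t\rangle$, we have

$$
V^\star-V_t=\langle\pi^\star-\pi_t,Q_t\rangle+\gamma P^{\pi^\star}(V^\star-V_t)\qquad\text{on }\mathcal K^n.
$$

Averaging over $t$ gives $D\le g+\gamma P^{\pi^\star}D_+$ on $\mathcal K^n$. The right side is nonnegative at every state, so

$$
D_+\le g+\gamma P^{\pi^\star}D_+\qquad\text{on all of }\mathcal S.
$$

As $D_+$ is bounded, iterating gives $D_+(s_0)\le\sum_{k\ge0}\gamma^k\big((P^{\pi^\star})^kg\big)(s_0)=H\,\mathbb E_{d^{\pi^\star}}g$. ∎

**Lemma A.2 (Exponential weights).** *On $\mathcal K^n$,*

$$
\frac1T\sum_t\langle\pi^\star-\pi_t,\theta_t\cdot\phi\rangle\le\frac{\log A}{\eta T}+\frac{\eta W^2}2 .
$$

*Proof.* Fix $s\in\mathcal K^n$. Let $f_t(a)=\theta_t\cdot\phi(s,a)$ and $Z_t=\sum_a\pi_t(a|s)e^{\eta f_t(a)}$. Hoeffding's lemma states that $\log\mathbb Ee^{\eta X}\le\eta\,\mathbb EX+\eta^2W^2/2$ whenever $|X|\le W$. Hence, for each action $a$,

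$$
0\ge\log\pi_T(a|s)=-\log A+\sum_t\big(\eta f_t(a)-\log Z_t\big)
\ge-\log A+\eta\sum_t\big(f_t(a)-\langle\pi_t,f_t\rangle\big)-\frac{T\eta^2W^2}2 .
$$

Average over $a\sim\pi^\star(\cdot|s)$ and divide by $\eta T$. ∎

## B Potential Function Argument

From now on $\lambda=1$. For $n<N$, define the population covariance and the escape probability by

$$
\Lambda_n=I+\sum_{i\le n}\Sigma^{\pi^i}=I+(n+1)\,\mathbb E_{\rho^n}\phi\phi^\top,
\qquad p_n=\Pr_{(s,a)\sim d^{\pi^{n+1}}}\big(b^n(s,a)>0\big).
$$

By the definition of information gain, $0\le\log\det\Lambda_n\le J_N$.

**Lemma B.1 (Some policy rarely escapes).** *Let $\beta,\kappa\in(0,1]$ and $N\ge8J_N/(\beta\kappa)$. If $\widehat\Lambda_n\succeq\Lambda_n/2$ for all $n<N$, then $p_n\le\kappa$ for some $n<N$.*

*Proof.* Wherever $b^n>0$, we have $\|\phi\|^2_{\Lambda_n^{-1}}\ge\beta/2$. So (1) gives, for $n\le N-2$,

$$
\frac{\det\Lambda_{n+1}}{\det\Lambda_n}
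=\det\big(I+\Lambda_n^{-1/2}\Sigma^{\pi^{n+1}}\Lambda_n^{-1/2}\big)
\ge1+\mathbb E_{d^{\pi^{n+1}}}\|\phi\|^2_{\Lambda_n^{-1}}\ge1+\frac{\beta p_n}2 .
$$

If every $p_n$ exceeded $\kappa$, we would obtain the contradiction

$$
J_N\ge\log\det\Lambda_{N-1}>(N-1)\log\Big(1+\frac{\beta\kappa}2\Big)\ge\frac N2\cdot\frac{\beta\kappa}4\ge J_N.\qquad∎
$$

## C Analysis of PC-PG for the Agnostic Setting (Theorem 4.4)

We prove a slightly more general statement, in which misspecification enters only through the span of the error over actions:

$$
\operatorname{sp}e_t(s)=\max_ae_t(s,a)-\min_ae_t(s,a).
$$

We assume $W\ge1$. The proof uses $W$ only as an upper bound on the norms of the critics, so for a smaller radius one puts $W=1$ in the formulas.

**Theorem C.1 (Main result).** *Fix $\epsilon\in(0,H)$ and $\delta\in(0,1)$. Let $\alpha=\epsilon/7$ and $B=W+2H^2$, and set*

$$
\lambda=1,\qquad\beta=\Big(\frac{\alpha}{8WH}\Big)^2,\qquad\eta=\frac\alpha{HW^2},\qquad T=\Big\lceil\frac{2H^2W^2\log A}{\alpha^2}\Big\rceil .
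$$

*Let $N$ be the least positive integer with $N\ge8H^2J_N/(\alpha\beta)$, and set*

$$
\ell=\log(10NT/\delta),\qquad K=M=\big\lceil128\,NJ_N(B/W)^2\ell\big\rceil .
$$

*Suppose that $\mathbb E_{s\sim d^{\pi^\star}}\operatorname{sp}e_t(s)\le\zeta$ in every episode and iteration. Then, with probability greater than $1-\delta$,*

$$
V^{\widehat\pi}\ge V^{\pi^\star}-\epsilon-H\zeta .
$$

*The number of rollouts is at most*

$$
5NTM=O\Big(\frac{W^4(W+H^2)^2H^{10}J_N^3\,\ell\log A}{\epsilon^8}\Big),
$$

*and on the same event their average length is at most $2H$.*

As in the original theorem, the condition on $N$ is implicit. Lemma E.2 shows that it can always be met.

### C.1 Proof of Theorem C.1

We first collect all the sampling errors in one event. The rest of the proof is deterministic. In episode $n$ and iteration $t$, let

$$
G(\theta)=\mathbb E\big[(\theta\cdot\phi-y)\phi\big],\qquad
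\widehat G(\theta)=\frac1M\sum_i(\theta\cdot\phi_i-y_i)\phi_i ,
$$

where $\phi_i=\phi(s_i,a_i)$ and the expectation is over one critic sample, given the past. Since $\mathbb E[y\mid s,a]=(Q_t-b^n)(s,a)$, these are half the gradients of the mean squared losses minimized by $\theta_t^\star$ and $\theta_t$.

**Lemma C.2 (Sampling errors).** *With probability greater than $1-\delta$, the following hold throughout the run:*

- *(a) $\frac12\Lambda_n\preceq\widehat\Lambda_n\preceq\frac32\Lambda_n$.*
- *(b) $\|\widehat G(\theta)-G(\theta)\|_{\Lambda_n^{-1}}\le W/(n+1)$ for all $\|\theta\|\le W$.*
- *(c) Every value estimate used to select a policy has error at most $\alpha$.*
- *(d) The average length of all the rollouts is at most $2H$.*

*Proof.* Each part applies Lemma E.1. By that lemma, an average of $k$ vectors whose conditional $p$-th moments are at most $q\,p!\,R^p$ has error less than $u\le qR$, except with probability $2e^{-\ell}$, provided that

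$$
k\ge32\,qR^2\ell/u^2. \tag{2}
$$

We regard operators as vectors under the Hilbert–Schmidt norm, which dominates the operator norm. Write $m=n+1\le N$.

A rollout length satisfies $\mathbb EL^p\le\mathbb E[L(L+1)\cdots(L+p-1)]=p!\,H^p$. So $\mathbb E(W+2HL)^p\le p!\,B^p$, by Minkowski's inequality. Every return, and every label $y$, lies in $[0,2HL]$.

(a) Take the $k=mK$ operators $\phi\phi^\top$ that form $\widehat\Lambda_n$, in the order drawn. Those from episode $i$ have conditional mean $\Sigma^{\pi^i}$ given the past. Since $K\ge128m\ell$, condition (2) holds with $q=R=1$ and $u=1/(2m)$. Thus $\|\widehat\Lambda_n-\Lambda_n\|\le1/2$, and (a) follows from $\Lambda_n\succeq I$.

(b) Condition on the past. To each critic sample attach the rank one operator $X=\Lambda_n^{-1/2}\phi\,w^\top$, where $w=(W\phi,y)\in\mathcal H\oplus\mathbb R$. Then $\|X\|\le\|\phi\|_{\Lambda_n^{-1}}(W+2HL)$, where $L$ is independent of $\phi$. We have $\|\phi\|_{\Lambda_n^{-1}}\le1$, and (1) gives

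$$
m\,\mathbb E_{\rho^n}\|\phi\|^2_{\Lambda_n^{-1}}=\operatorname{tr}\big(\Lambda_n^{-1}(\Lambda_n-I)\big)\le\log\det\Lambda_n\le J_N .
$$

Hence $\mathbb E\|X\|^p\le(J_N/m)\,p!\,B^p$ for $p\ge2$. Condition (2) holds with $k=M$, $q=J_N/m$, $R=B$ and $u=W/(2m)$. So the sample mean $\bar X$ satisfies $\|\bar X-\mathbb EX\|\le W/(2m)$. This proves (b), because $\bar X-\mathbb EX$ maps the vector $(\theta/W,-1)$, of norm at most $\sqrt2$, to $\Lambda_n^{-1/2}(\widehat G(\theta)-G(\theta))$.

(c) Take $k=M$, $q=1$, $R=B$ and $u=\alpha$. Condition (2) holds because $N\ge W^2/\alpha^2$.

(d) Take all $k\ge M$ rollout lengths, with $q=1$ and $R=u=H$.

In total there are $N+NT+(NT+N)+1<5NT$ applications. Each fails with probability at most $2e^{-\ell}=\delta/(5NT)$. ∎

**Lemma C.3 (Critic error).** *Under (a) and (b), $|(\theta_t-\theta_t^\star)\cdot\phi(s,a)|\le\alpha/(2H)$ for all $s\in\mathcal K^n$ and all $a$.*

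*Proof.* Let $v=\theta_t-\theta_t^\star$. Both critics minimize over the same convex set, so first-order optimality gives $\widehat G(\theta_t)\cdot v\le0\le G(\theta_t^\star)\cdot v$. Using $\|v\|\le2W$ and (b),

$$
\begin{aligned}
\|v\|^2_{\Lambda_n}&=\|v\|^2+(n+1)\big(G(\theta_t)-G(\theta_t^\star)\big)\cdot v\\
&\le\|v\|^2+(n+1)\big(G(\theta_t)-\widehat G(\theta_t)\big)\cdot v
\;\le\;2W\|v\|_{\Lambda_n}+W\|v\|_{\Lambda_n}.
\end{aligned}
$$

So $\|v\|_{\Lambda_n}\le3W$. At a known state, (a) gives $\|\phi\|^2_{\Lambda_n^{-1}}\le3\beta/2$. By Cauchy–Schwarz, $|v\cdot\phi|\le4W\sqrt\beta=\alpha/(2H)$. ∎

*Proof of Theorem C.1.* Work on the event of Lemma C.2. By Lemma B.1 with $\kappa=\alpha/H^2$, some episode $n$ has $H^2p_n\le\alpha$. Fix this episode. On $\mathcal K^n$,

$$
Q_t=\theta_t\cdot\phi+(\theta_t^\star-\theta_t)\cdot\phi+e_t .
$$

Pair each term with $\pi^\star-\pi_t$ and average over $t$. The first term contributes at most $\alpha/H$, by Lemma A.2 and the choice of $\eta$ and $T$. The second contributes at most $\alpha/H$, by Lemma C.3. For the third, $\langle\pi^\star-\pi_t,e_t\rangle\le\operatorname{sp}e_t$. So Lemma A.1 applies with $g=2\alpha/H+\frac1T\sum_t\operatorname{sp}e_t$, and gives

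$$
\frac1T\sum_tV_t(s_0)\ge V^{\pi^\star}-2\alpha-H\zeta .
$$

By (c), each of the two policy selections loses at most $2\alpha$. The bonus adds $H\,\mathbb E_{d^{\pi^{n+1}}}b^n=H^2p_n\le\alpha$ to the value of $\pi^{n+1}$. Therefore

$$
V^{\widehat\pi}\ge V^{\pi^{n+1}}-2\alpha
\ge V^{\pi^{n+1}}(s_0;r+b^n)-3\alpha
\ge\frac1T\sum_tV_t(s_0)-5\alpha
\ge V^{\pi^\star}-7\alpha-H\zeta .
$$

It remains to count rollouts. Each episode accounts for $K$ of them in covariance estimation, $2TM$ in critic fitting and $(T+1)M$ in policy selection. The total is at most $5NTM$. Since $J_N$ is nondecreasing in $N$, the minimality of $N$ gives $N\le1+512\,W^2H^4J_N/\alpha^3$. Substituting $N$, $T$ and $M$ gives the stated bound. ∎

### C.2 Proof of Theorem 4.4

The inequality $(x-y)^2\le2x^2+2y^2$ gives $(\operatorname{sp}e_t(s))^2\le2\sum_ae_t(s,a)^2$. By Jensen's inequality and Assumption 4.3,

$$
\mathbb E_{s\sim d^{\pi^\star}}\operatorname{sp}e_t(s)\le\sqrt{2A\epsilon_{bias}} .
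$$

Apply Theorem C.1 with $\zeta=\sqrt{2A\epsilon_{bias}}$. ∎

## D Analysis of PC-PG for Linear MDPs and State Aggregation

In both cases we use that the regression target is $Q_t-b^n=r+\gamma PV_t$, where $0\le\gamma V_t\le\gamma H(1+H)=H^2-1$.

*Proof of Theorem 4.1.* The target equals $\theta\cdot\phi$ for some $\theta$ of norm at most $W:=\omega+H^2\xi$. Choosing $\theta_t^\star=\theta$ gives $e_t=0$. Apply Theorem C.1 with $\zeta=0$. ∎

*Proof of Theorem 4.2.* The target takes values in $[0,H^2]$, and it varies by at most $H^2\epsilon_{misspec}(z)$ within class $z$. Let coordinate $z$ of $\theta_t^\star$ be the conditional mean of the target on that class under $\rho^n$. If the class has probability zero, use any value that the target takes on it.

This vector minimizes the population loss and has norm at most $W:=H^2\sqrt{|\mathcal Z|}$. Its error satisfies $|e_t(s,a)|\le H^2\epsilon_{misspec}(z(s,a))$. So Theorem C.1 applies with

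$$
\zeta=2H^2\,\mathbb E_{s\sim d^{\pi^\star}}\max_a\epsilon_{misspec}(z(s,a)).
$$

The sample bound is polynomial in the stated quantities because $\mathcal I_N(1)\le|\mathcal Z|\log(1+N)$. ∎

## E Auxiliary Lemmas

Write $\mathbb E_{j-1}$ for conditional expectation with respect to a filtration. We use Theorem 3.1 of Pinelis (1994), in the following case. Let $\Delta_1,\dots,\Delta_k$ be martingale differences in a separable Hilbert space, and let $\tau>0$. If $\mathbb E_{j-1}\big(e^{\tau\|\Delta_j\|}-1-\tau\|\Delta_j\|\big)\le c$ almost surely for every $j$, then for all $x\ge0$,

$$
\Pr\Big(\Big\|\sum_j\Delta_j\Big\|\ge x\Big)\le2e^{-\tau x+kc}. \tag{3}
$$

**Lemma E.1 (Bernstein's inequality for vectors).** *Let $X_1,\dots,X_k$ be an adapted sequence in a separable Hilbert space. Suppose $\mathbb E_{j-1}\|X_j\|^p\le q\,p!\,R^p$ for all $j$ and all integers $p\ge2$. Then, for $0<u\le qR$,*

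$$
\Pr\Big(\Big\|\frac1k\sum_j\big(X_j-\mathbb E_{j-1}X_j\big)\Big\|\ge u\Big)\le2\exp\Big(-\frac{ku^2}{32qR^2}\Big).
$$

*Proof.* The centered terms have conditional $p$-th moments at most $q\,p!\,(2R)^p$. Take $\tau=u/(16qR^2)$, so that $2R\tau\le1/2$ and $q\sum_{p\ge2}(2R\tau)^p\le8qR^2\tau^2$. Apply (3) with $c=8qR^2\tau^2$ and $x=ku$. ∎

The last lemma shows that the implicit condition on $N$ places no restriction on the features.

**Lemma E.2 (Existence of $N$).** *$\mathcal I_N(1)/N\to0$ as $N\to\infty$.*

*Proof.* Fix $h\ge1$. The law of the first $h$ steps under any policy is at most $A^h$ times their law under the uniform policy. Hence $\Sigma^\pi\preceq A^h\Sigma^{\mathrm{Unif}}+U^\pi$, where $U^\pi\succeq0$ collects the later steps and has trace at most $\gamma^h$.

Multiplicativity and (1) give $\log\det(I+X+U)\le\log\det(I+X)+\operatorname{tr}U$ for positive $X$ and $U$. So, if $\sigma_j$ are the eigenvalues of $\Sigma^{\mathrm{Unif}}$,

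$$
\frac{\mathcal I_N(1)}N\le\sum_j\frac{\log(1+NA^h\sigma_j)}N+\gamma^h .
$$

Each term of the sum tends to zero and is at most $A^h\sigma_j$, and $\sum_j\sigma_j\le1$. By dominated convergence, $\limsup_N\mathcal I_N(1)/N\le\gamma^h$. Let $h\to\infty$. ∎
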